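\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\tb}{\theta_{\beta}}
\newcommand{\tg}{\theta_{\gamma}}
\newcommand{\bj}{\mathbf{j}}

\title{A short derivation of the wave number independent eigenvalue curve
of a preconditioned Helmholtz model problem with an absorbing layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a continuous one-dimensional Helmholtz problem with a
constant wave number and an absorbing layer, preconditioned on a complex
stretched domain. Reps and Vanroose computed its eigenvalues by matching
solutions at the start of the layer, and found them on a curve that does not
depend on the wave number. Here the same result is proved without the matching
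calculation: the eigenvalue problem is itself a Helmholtz equation on a third
contour, and a single sine solves it. For rotation angles $0<\tb<\tg\le\pi/2$
of the interior and the layer, an explicit bound on the spectral condition
number follows. The same reduction shows that, for a specified sign in the
interface condition, the curve also carries the eigenvalues of the continuous
tensor product problem in any dimension, with at most two exceptions.
\end{abstract}

\section{Introduction}
Time-harmonic waves in acoustics and electromagnetism are described by the
Helmholtz equation
\begin{equation}
 Hu\equiv(-\triangle-k^2)u=f,
\end{equation}
with wave number $k$ and source $f$. In a computation the unbounded medium is
cut off, and a layer is attached that absorbs the outgoing waves. Both
\emph{Perfectly Matched Layers} \cite{B94,CW94} and \emph{Exterior Complex
Scaling} (ECS) \cite{S79} do this by bending the coordinate into the complex
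plane.

Because the problem is indefinite, Krylov methods need a preconditioner.
Bayliss, Goldstein and Turkel \cite{BGT83} based one on the Laplacian, and
Erlangga, Vuik and Oosterlee \cite{EVO04} introduced a complex shift. The
\emph{complex stretched grid} (CSG) preconditioner $M^{CSG}$ of Reps, Vanroose
and bin Zubair \cite{RVZ10,RVZb} keeps the wave number and rotates the interior
of the domain instead.

The main result of Reps and Vanroose
\cite[Proposition~4.1 and Corollary~4.2]{RV} is a formula for the eigenvalues
of $(M^{CSG})^{-1}H$ in a continuous one-dimensional model with constant $k$.
The formula puts them on a curve that is independent of $k$, and this is the
basis of their conclusion about the Krylov convergence rate. Their proof, the
only one we know of, solves the equation separately in the interior and in the
layer. It eliminates an amplitude with one interface condition, reduces the
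other by trigonometry, and solves the resulting equation for the eigenvalue,
which appears under a square root.

In this paper we replace that calculation by one observation. The operators
$H$ and $M^{CSG}$ belong to a family $H_s$, where $s$ is the scaling of the
interior, and the eigenvalue problem for $\mu$ is just $(1-\mu)H_su=0$ for
another member of the family. It has a solution when the complex length of
the contour is a whole number of half wavelengths.

Two known ideas are used. The first is the classical change of variable that
makes the spectrum of the Laplacian on a contour depend only on the end
points; this fact is noted in \cite[Section~2]{RVZ10} and
\cite[Section~3]{RV}. The second is the linear fractional change of the
spectral parameter that van Gijzen, Erlangga and Vuik \cite{GEV07} used for
the shifted Laplacian. In \cite{RV} these ideas are combined only in a
preliminary approximation, which assumes that $H$ and $M^{CSG}$ share their
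eigenvectors and is then discarded. Our point is that they give the exact
answer once the interior scaling is taken as the spectral parameter.

The model is set up in Section~\ref{sec:model}. The proof consists of
Propositions~\ref{prop:sine} and~\ref{prop:main} and
Corollary~\ref{cor:curve} in Sections~\ref{sec:contour} and~\ref{sec:precon}.
Two additions follow that the proof does not need: explicit bounds in
Section~\ref{ssec:bounds}, and the tensor product problem in
Section~\ref{sec:higher}. All results concern eigenvalues of continuous
problems.

\section{Model problem}\label{sec:model}
We recall the model of \cite{RV} in a notation that covers the original
operator and the preconditioner at once. Throughout, $k>0$ is constant,
$0<r<R$, and
\[
 \gamma=e^{\imath\tg},\qquad \beta=e^{\imath\tb},\qquad
 \ell=R/r-1,\qquad \eta=\gamma\ell .
\]
We exclude the trivial case $\beta^2=1$.

\subsection{A family of ECS domains}
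For complex $s\ne0$ let
\begin{equation}
 q_s(x)=\begin{cases}s,&0\le x\le r,\\ \gamma,&r<x\le R,\end{cases}
 \qquad z_s(x)=\int_0^xq_s(t)\,dt .
\end{equation}
The contour $z_s$ ends in $R_s=z_s(R)=r(s+\eta)$. The Helmholtz operator on
this contour is
\begin{equation}
 H_s=-D_s^2-k^2,\qquad D_s=\frac1{q_s(x)}\frac{d}{dx}.
\end{equation}
It acts on functions that are smooth on $[0,r]$ and on $[r,R]$, with
$u(0)=u(R)=0$ and with $u$ and $D_su$ continuous at $r$. The original operator
is $H=H_1$ and the preconditioner is $M^{CSG}=H_\beta$.

\subsection{The preconditioned eigenvalue problem}
The two operators have different interface conditions, so the equation
$Hu=\mu M^{CSG}u$ must be given one of its own. For a smooth coefficient $a$
the expression $a(au')'=a^2u''+\frac12(a^2)'u'$ is linear in $a^2$. This
motivates the formulation of \cite[Section~4]{RV}, which we adopt: $\mu$ is an
\emph{eigenvalue of $(M^{CSG})^{-1}H$} if there is a piecewise smooth $u\ne0$
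with
\begin{equation}\label{eq:eig}
 \begin{cases}
 -a(au')'-(1-\mu)k^2u=0\quad\text{on }(0,r)\cup(r,R),\\
 u(0)=u(R)=0,\qquad u\text{ and }au'\text{ continuous at }r,
 \end{cases}
\end{equation}
where $a^2=q_1^{-2}-\mu q_\beta^{-2}$. The coefficient $a$, written
$1/\tilde q$ in \cite{RV}, takes a constant value $a_1$ in the interior and
$a_2$ in the layer, with
\begin{equation}\label{eq:a}
 a_1^2=1-\mu/\beta^2,\qquad (\gamma a_2)^2=1-\mu .
\end{equation}

Two values of $\mu$ make $a$ vanish. For $\mu=1$ every smooth function
supported inside the layer solves \eqref{eq:eig}. This trivial eigenvalue is
not listed in \cite{RV}. For $\mu=\beta^2$ the equation gives $u=0$ on
$[0,r]$. Then $u$ enters the layer with zero value and slope, so $\beta^2$ is
not an eigenvalue.

For all other $\mu$ the interface condition depends on the relative sign of
the roots $a_1$ and $a_2$, which \cite{RV} leaves implicit. We treat both
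signs. The range $j\ge1$ of eigenvalues used there will turn out to correspond
to the choice
\begin{equation}\label{eq:sign}
 -\pi<\arg(a_2/a_1)\le0 .
\end{equation}

\section{Standing waves on the complex domain}\label{sec:contour}
We first determine the singular members of the family $H_s$.

\begin{prop}\label{prop:sine}
The equation $H_su=0$ has a nonzero solution if and only if
\begin{equation}\label{eq:sj}
 s=s_j\equiv\frac1r\left(\frac{j\pi}{k}-\gamma(R-r)\right)
\end{equation}
for an integer $j$. The solutions are then the multiples of $\sin(kz_s(x))$.
\end{prop}
\begin{proof}
Since $z_s$ is continuous and $D_sz_s=1$, the function $\sin(kz_s)$ satisfies
the differential equation and the interface conditions. By uniqueness for the
initial value problem, every solution with $u(0)=0$ is a multiple of it. It
vanishes at $R$ exactly when $kR_s=j\pi$, which is \eqref{eq:sj}.
\end{proof}

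\section{Eigenvalues of the preconditioned 1D problem}\label{sec:precon}
\subsection{The eigenvalues and their curve}
Consider the linear fractional transformation
\[
 \Phi(w)=\frac{w-1}{w/\beta^2-1}.
\]
It is its own inverse, because $\mu=\Phi(w)$ is the symmetric relation
$\mu+w=1+\mu w/\beta^2$. It exchanges $0$ with $1$ and $\infty$ with
$\beta^2$.

\begin{prop}\label{prop:main}
A complex number $\mu\ne1$ is an eigenvalue of \eqref{eq:eig}, for one of the
two signs, if and only if
\begin{equation}\label{eq:muj}
 \mu=\mu_j\equiv\frac{s_j^2-1}{s_j^2/\beta^2-1}
\end{equation}
for an integer $j$. The sign \eqref{eq:sign} selects the indices $j\ge1$ when
$0<\tg<\pi$, and the indices $j>k(R-r)/\pi$ when $\tg=0$.
\end{prop}
\begin{proof}
The value $\beta^2=\Phi(\infty)$ is neither an eigenvalue nor one of the
$\mu_j$. For $\mu\ne1,\beta^2$ put $s=\gamma a_2/a_1$. Then
$a=\gamma a_2/q_s$ on all of $[0,R]$, so $a\frac{d}{dx}$ is the constant
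$\gamma a_2$ times $D_s$. By \eqref{eq:a}, problem \eqref{eq:eig} with its
interface conditions therefore reads
\begin{equation}\label{eq:key}
 (1-\mu)H_su=0,\qquad s^2=\Phi(\mu).
\end{equation}
The two signs give the two square roots of $\Phi(\mu)$. By
Proposition~\ref{prop:sine}, one of them admits a nonzero solution exactly
when $\Phi(\mu)=s_j^2$ for some $j$, that is, when $\mu=\Phi(s_j^2)$.
The index ranges are read off from
$a_2/a_1=s_j/\gamma=\frac{j\pi}{kr}e^{-\imath\tg}-\ell$.
\end{proof}

From now on we use the sign \eqref{eq:sign}. The spectral condition number is
$\kappa=\sup|\mu|/\inf|\mu|$, where $\mu$ runs over the eigenvalues.

\begin{cor}\label{cor:curve}
Let $0\le\tg<\pi$. For every $k>0$ the eigenvalues $\mu\ne1$ lie on the curve
\begin{equation}\label{eq:curve}
 t\mapsto\frac{(t-\imath\Im(\eta))^2-1}{(t-\imath\Im(\eta))^2/\beta^2-1},
 \qquad t\ge-\Re(\eta),
\end{equation}
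which is independent of $k$. If $\Im(\gamma)=0$, the curve is part of the
circle through $0$, $\beta^2$ and $1$ (a line if $\beta^2=-1$). If
$0<\tb<\tg$, then $\kappa$ has an upper bound independent of $k$.
\end{cor}
\begin{proof}
The curve is the image under $s\mapsto\Phi(s^2)$ of the half-line
$s=\tau-\eta$, $\tau\ge0$, and $s_j$ is the point with $\tau=j\pi/(kr)$. If
$\gamma$ is real then so is $s^2$, and $\Phi$ maps the extended real line to
the circle through $\Phi(1)=0$, $\Phi(\infty)=\beta^2$ and $\Phi(0)=1$.

If $0<\tb<\tg$, the quantities
\begin{equation}\label{eq:y}
 y\equiv-\Im(s)=\ell\sin\tg,\qquad
 \tilde y\equiv-\Im(s/\beta)=\tau\sin\tb+\ell\sin(\tg-\tb)
\end{equation}
are positive. The half-line thus avoids the zeros $\pm1$ and the poles
$\pm\beta$ of $\Phi(s^2)$. Hence the curve, its limit point $\beta^2$ and the
point $1$ form a compact set $K\subset\mathbb{C}\setminus\{0\}$, which
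contains all eigenvalues for all $k$.
\end{proof}

This completes the proof of the result of \cite{RV}. The ordering $0<\tb<\tg$
is part of the construction of the preconditioner \cite[Section~2]{RVZb}. Some
restriction is needed to obtain the set $K$: for $\tg=0$ the curve passes
through the origin, and for $\tb=\tg$ and $R=2r$ it starts at a pole.

\subsection{Explicit bounds}\label{ssec:bounds}
The two quantities in \eqref{eq:y} also control the size and position of $K$.

\begin{cor}\label{cor:bounds}
Let $0<\tb<\tg\le\pi/2$. Then for every $k>0$
\begin{equation}\label{eq:kappa}
 \kappa\le\frac{\max_K|\mu|}{\min_K|\mu|}
 \le\frac{\sin\tg+\ell^{-1}\sin\tb}{\sin(\tg-\tb)} .
\end{equation}
Moreover, there are $\omega\in\mathbb{C}$ and $\rho<1$, independent of $k$,
such that $|1-\omega\mu|\le\rho$ on $K$.
\end{cor}
\begin{proof}
Let $\mu=\Phi(s^2)$ be on the curve and put $E=(|s|^2-1)^2$. Then
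$|s^2-1|^2=E+4y^2$ and $|s^2/\beta^2-1|^2=E+4\tilde y^2$. Together with
$|1-\beta^2|=2\sin\tb$ this gives
\[
 |\mu|\le\max\left(1,\frac{y}{\tilde y}\right)
 \le\frac{\sin\tg}{\sin(\tg-\tb)},\qquad
 \frac1{|\mu|}=\left|1+\frac{1-\beta^2}{s^2-1}\right|\le1+\frac{\sin\tb}{y}.
\]
Both bounds also hold at $1$ and $\beta^2$, and their product is
\eqref{eq:kappa}.

Next, since $\Re(s^2/\beta)=|s|^2\cos\tb-2y\tilde y$,
\[
 (E+4\tilde y^2)\,\Re(\mu/\beta)=(|s|^4+1)\cos\tb-2\Re(s^2/\beta)
 =E\cos\tb+4y\tilde y>0 .
\]
At $1$ and $\beta^2$ we have $\Re(\mu/\beta)=\cos\tb>0$. So
$\delta=\min_K\Re(\mu/\beta)$ is positive. With $N=\max_K|\mu|$ and
$\omega=\delta/(\beta N^2)$, expanding the square gives
$|1-\omega\mu|^2\le1-\delta^2/N^2$ on $K$.
\end{proof}

The residual polynomials $(1-\omega\mu)^n$ are therefore at most $\rho^n$ in
modulus on the eigenvalues, whatever the wave number. For the parameters
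$r=1$, $R=1.25$, $\tg=\pi/6$ and $\tb=0.18$ the bound \eqref{eq:kappa} is
about $3.6$, while the value observed in \cite{RV} is about $2.5$.

\section{Eigenvalues of the preconditioned problem in higher dimensions}
\label{sec:higher}
The scaling $s$ in \eqref{eq:key} depends only on $\mu$, so the reduction can
be made in all coordinate directions at once. Take the one-dimensional model
in each direction of $\Omega=(0,R)^d$. The eigenvalue problem becomes
$-\sum_m(a(x_m)\partial_m)^2u=(1-\mu)k^2u$. For $\mu\ne1,\beta^2$ we impose
the interface conditions through the weak form: find $0\ne u\in H^1_0(\Omega)$
with
\begin{equation}\label{eq:weak}
 \int_\Omega\Big(\sum_{m=1}^d a(x_m)^2\,\partial_mu\,\partial_mv
 -(1-\mu)k^2uv\Big)\frac{d\mathbf{x}}{a(x_1)\cdots a(x_d)}=0
\end{equation}
for all $v\in H^1_0(\Omega)$. For $d=1$ this is \eqref{eq:eig}.

We need the completeness of the standing waves on a contour, a question that
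has been studied for waveguides with an absorbing layer \cite{KD02}. We derive
it from Walsh's theorem: every continuous function on a Jordan arc in
$\mathbb{C}$ is a uniform limit of polynomials in the complex variable. This
is a special case of Mergelyan's theorem \cite[Theorem~20.5]{Rudin}. Below,
\eqref{eq:sj} and \eqref{eq:muj} are used with real indices.

\begin{prop}\label{prop:higher}
Let $0<\tg<\pi$ and choose the sign \eqref{eq:sign}. A complex number
$\mu\ne1,\beta^2$ is an eigenvalue of \eqref{eq:weak} if and only if
$\mu=\mu_{|\bj|}$ for a vector $\bj$ of $d$ positive integers, where
$|\bj|^2=j_1^2+\dots+j_d^2$. In particular, these eigenvalues lie on the curve
\eqref{eq:curve}.
\end{prop}
\begin{proof}
Put $s=\gamma a_2/a_1$ and $J=\prod_mq_s(x_m)$. Up to a nonzero factor, the
left side of \eqref{eq:weak} is the symmetric bilinear form
\[
 B(u,v)=\int_\Omega\Big(\sum_m q_s(x_m)^{-2}\,\partial_mu\,\partial_mv
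 -k^2uv\Big)J\,d\mathbf{x}.
\]
By \eqref{eq:sign}, $s/\gamma$ is not a negative number, so $R_s\ne0$. Let
$\zeta=\pi z_s/R_s$ and $v_\bj=\prod_m\sin(j_m\zeta(x_m))$. Since
$q_s(x_m)^{-1}\partial_mv_\bj$ is Lipschitz and $J/q_s(x_m)$ does not depend
on $x_m$, integration by parts gives
\begin{equation}\label{eq:test}
 B(u,v_\bj)=\left(\frac{\pi^2|\bj|^2}{R_s^2}-k^2\right)
 \int_\Omega uv_\bj J\,d\mathbf{x},\qquad u\in H^1_0(\Omega).
\end{equation}

We claim that the $v_\bj$ span a dense subspace of $L^2(\Omega)$. As they are
products, it suffices to take $d=1$. The path $\zeta$ runs once from $0$ to
$\pi$, along the real segment if $s/\gamma>0$, and otherwise along two sides
of a nondegenerate triangle with base $[0,\pi]$. In the first case $\cos\zeta$
is clearly injective. In the second, $\zeta(x)+\zeta(x')$ is real only if both
terms belong to $\{0,\pi\}$, and a real difference $\zeta(x)-\zeta(x')$ has
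modulus at most $\pi$. So $\zeta(x)\pm\zeta(x')\in2\pi\mathbb{Z}$ forces
$x=x'$, and $\cos\zeta$ is again injective. By Walsh's theorem the polynomials
in $\cos\zeta$ are dense in $C[0,R]$. Their products with $\sin\zeta$ form the
span of the $\sin(j\zeta)$, and $\sin\zeta$ has no zero in $(0,R)$. This
proves the claim.

If the bracket in \eqref{eq:test} vanishes for some $\bj$, then $v_\bj$ solves
\eqref{eq:weak}. If it never vanishes, a solution $u$ has $\int uv_\bj J=0$
for all $\bj$, so $u=0$. Thus $\mu$ is an eigenvalue exactly when
$s=s_{\pm|\bj|}$ for some $\bj$. As in Proposition~\ref{prop:main}, condition
\eqref{eq:sign} selects the positive index, and $\mu=\Phi(s^2)$.
\end{proof}

The two excluded values belong to $K$. Hence for $0<\tb<\tg\le\pi/2$ the
bounds of Corollary~\ref{cor:bounds} hold in every dimension with the same
constants. It is stated without proof in \cite[Section~4]{RV} that the higher
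dimensional eigenvalues fill a region bounded by a curve independent of $k$.
For the continuous problem \eqref{eq:weak} they remain on the curve itself.

\section{Discussion and Conclusions}
We have rederived the eigenvalue formula and the curve of Reps and Vanroose
from the identity \eqref{eq:key}. The interface conditions hold automatically
for $\sin(kz_s)$, so there are no amplitudes to eliminate and no trigonometric
identities to apply. The argument also explains the formula. The numbers $s_j$
are the interior scalings that make the contour resonant, and they do not
involve the preconditioner. The map $\Phi$ involves only the preconditioner.
The wave number merely sets the spacing of the $s_j$ along a fixed half-line,
which is why the curve does not move with $k$.

As in \cite{RV}, the link with Krylov convergence is made through the
eigenvalues. The operators are not normal, and we do not claim a bound on
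GMRES residual norms with a constant independent of $k$. The approximate
location of the branch point in the discrete spectrum \cite[Section~5]{RV} is
a separate matter that is neither used nor reproved here.

\end{document}
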